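\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\head}[1]{\vspace{1mm}\noindent\textbf{#1}}
\begin{document}

\title{Diversifying the Audience with Barely One Seed per Community: Tight Approximation Exponents for CES Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Audience-diversified influence maximization selects $k$ seeds to maximize a CES utility, i.e., a weighted power mean with exponent $\rho\le 1$, of the spreads in $C$ communities. For $\rho\le0$ the problem is inapproximable if $C$ may exceed $k$. We determine its approximability, up to an absolute constant, when $C\le(1-\delta)k$. For fixed rational $\rho$ and fixed $\delta$, the best ratio is $\Theta(\delta^{\theta})$. With $r=-\rho$, the exponent $\theta$ is $0$ for $r\le0$, then $r/(1+r)$ up to $r=1$, then $1/(1+r)$ up to the golden ratio, and $r/(1+2r)$ beyond it. Thus a stronger demand for balance can make the problem easier. At $C=k$, Cobb-Douglas is the exact boundary: every $\rho\ge0$, including weighted Nash welfare, has a constant ratio, and no $\rho<0$ does. Our algorithm is randomized and works for all monotone submodular spreads given by value oracles. Our hardness results hold in the Independent Cascade model, assuming $\mathtt{NP}\not\subseteq\mathtt{BPP}$.
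\end{abstract}

\section{Introduction}
Influence Maximization (IM) \cite{kempe} asks for $k$ seed nodes that start the largest expected cascade in a network. A campaign usually also cares about which communities the cascade reaches. Zhang \cite{zhang} models this concern by Audience-Diversified IM (ADIM), where the spreads in $C$ communities are combined by a utility from economics. The utilities in that work lie in the family of \textit{Constant Elasticity of Substitution} (CES). Its parameter $\rho$ runs from Perfect Substitutes ($\rho=1$) through Cobb-Douglas ($\rho=0$) towards Perfect Complements ($\rho\to-\infty$).

The guarantees in \cite{zhang} disappear where balance starts to matter. The ratio $(1-1/\mathrm e)^{1/\rho}$ for $\rho>0$ vanishes as $\rho\to0$, and Cobb-Douglas is inapproximable in general. This leaves two questions.

\head{Size of the Budget.} The hard instances have more communities than seeds, so that even reaching every community is difficult. This obstacle is absent when $k\ge C$. How many seeds per community are needed for a good approximation?

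\head{Choice of the Utility.} A smaller $\rho$ expresses a stronger preference for balance. What does this preference cost computationally?

\vspace{1mm}

In this paper, we answer both questions up to absolute constant factors. If a fraction $\delta$ of the budget remains after one seed is set aside for each community, the best ratio is $\Theta(\delta^{\theta})$, with $\theta$ given in Table~\ref{tab:main}. The algorithm uses value oracles, and the matching bound is an \texttt{NP}-hardness result for fixed $\rho$ and $\delta$.

Two consequences stand out. First, one seed per community suffices for a constant ratio exactly when $\rho\ge0$, and one constant works for all $\rho\in[0,1]$ and all weights. Second, $\theta$ is not monotone. It rises to $1/2$ at the harmonic mean, falls to $0.381\ldots$ at $\rho=-\varphi$, where $\varphi=(1+\sqrt5)/2$, and then rises again.

Our algorithm starts by reserving the best single seed of every community. The difficulty is to decide which reservations can be given up, so that their seeds can be spent elsewhere. We show that an optimal solution can save seeds in only two ways. For each way we give a procedure that imitates it, and a reduction showing that the loss of this procedure is unavoidable. The two losses coincide at $\rho=-\varphi$.

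\section{Related Work}
\head{Diverse and Fair Influence Maximization.} Tang et al.\ \cite{tang} combine spread with a diversity term, and Tsang et al.\ \cite{tsang} study the worst-off group. Rahmattalabi et al.\ \cite{rahmattalabi} derive the isoelastic welfare functions from axioms. These are monotone transforms of weighted CES utilities, with $\rho\le0$ allowed. They are submodular in the seed set, but for $\rho\le0$ they equal $-\infty$ on the empty set. The usual greedy analysis \cite{nemhauser} then gives no ratio for the utility.

\head{Multiple Submodular Objectives.} Krause et al.\ \cite{krause} show that the minimum of $C$ monotone submodular functions is inapproximable in general. A ratio close to $1-1/\mathrm e$ is known for constant $C$ \cite{cvz}, for $C=o(k/\log^3k)$ \cite{udwani}, and for $C\log C=o(k)$ \cite{spaeh}. These results concern the minimum and need many seeds per objective. We treat every finite $\rho\le1$ and every $k\ge C$.

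\head{Public Goods.} The case $\rho=0$ is Nash welfare maximization for indivisible public goods. For $k\ge C$ and equal weights, Garg et al.\ \cite{garg} obtain the ratio $\Omega(1/C)$. We improve it to a constant, for submodular valuations and arbitrary weights. Barman et al.\ \cite{barman} obtain a constant in a coverage model where every valuation is increased by one. We use no such smoothing.

\head{Techniques.} We use continuous greedy \cite{calinescu} with several objectives \cite{cvz}, truncated sums \cite{krause}, and the removal of large marginal gains before a concentration bound \cite{cvz,udwani}. Reserving one good item per agent is common in Nash welfare algorithms \cite{livondrak}. Our reduction hashes labels in the spirit of Feige's partition systems \cite{feige}, and groups variables into tuples as in fortification \cite{moshkovitz}.

\section{Problem Formulation}
\head{Community Spread.} Let $V_1,\ldots,V_C$ be nonempty communities in a network with node set $V$, and let $\alpha_c>0$ be scale factors. For a seed set $S$, put
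\[
\sigma_c(S)=\alpha_c\,\E\big[|S_{\tt act}\cap V_c|\big],
\]
where $S_{\tt act}$ is the set of activated nodes. Under the Independent Cascade (IC) and Linear Threshold (LT) models, $\sigma_c$ is monotone and submodular \cite{kempe,tang}. Moreover, $\sigma_c(\emptyset)=0$ and $m_c:=\max_{e\in V}\sigma_c(\{e\})>0$. Our algorithm uses only these properties and a value oracle for each $\sigma_c$.

Let $b_c$ be a seed attaining $m_c$. We write $\sigma_c(e)=\sigma_c(\{e\})$ and $\sigma_c(e|S)=\sigma_c(S\cup\{e\})-\sigma_c(S)$. Maxima of vectors are taken coordinatewise.

\head{CES Utility.} Given weights $p_c>0$ with sum $1$, let
\[
F(x)=\Big(\sum_{c}p_cx_c^{\rho}\Big)^{1/\rho}\qquad(\rho\le1,\ \rho\ne0),
\]
and let $F(x)=\prod_cx_c^{p_c}$ for $\rho=0$. If $\rho\le0$ and some $x_c=0$, then $F(x)=0$. The function $F$ is monotone, concave and homogeneous of degree one.

\head{Definition 1 ($\rho$-ADIM).} \textit{Given $k\le|V|$, maximize $f(S)=F(\sigma_1(S),\ldots,\sigma_C(S))$ subject to $|S|\le k$. The optimal value is denoted by $\OPT$.}

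\vspace{1mm}

We assume $k\ge C$. For $\rho\le0$ this cannot be relaxed by any constant factor. Deciding whether $\OPT>0$ is \texttt{NP}-hard \cite[Theorem 4]{zhang}, and adding isolated one-node communities, each with one more seed, brings $C/k$ arbitrarily close to $1$.

\head{The Exponent.} Put $r=-\rho$, $r^+=\max\{r,0\}$, and
\[
a=\begin{cases}r^+,& r\le1,\\ \max\{\frac1r,\frac r{1+r}\},& r>1,\end{cases}
\qquad \theta=\frac a{1+a}.
\]

\section{Algorithms and Hardness}
Table~\ref{tab:main} lists the ratios established in this section. All proofs are in the Appendix.

\begin{table}[h]
\centering
\caption{Best ratio for $C\le(1-\delta)k$ and for $C=k$, unless $\mathtt{NP}\subseteq\mathtt{BPP}$.}
\label{tab:main}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c}
\hline
Utility ($r=-\rho$) & $C\le(1-\delta)k$ & $C=k$\\ \hline
$0\le\rho\le1$ & $\Theta(1)$ & constant\\
$-1\le\rho<0$ & $\Theta(\delta^{r/(1+r)})$ & no constant\\
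$-\varphi\le\rho\le-1$ & $\Theta(\delta^{1/(1+r)})$ & no constant\\
$\rho\le-\varphi$ & $\Theta(\delta^{r/(1+2r)})$ & no constant\\ \hline
\end{tabular}
\end{table}

\subsection{The Approximation Algorithm}
\head{Theorem 1.} \textit{There is an absolute constant $c_0>0$ with the following property. For every fixed $\rho\le1$, a randomized polynomial-time algorithm, given value oracles, arbitrary weights and $k\ge C$, finds with high probability a set $S$ with $|S|\le k$ and}
\[
f(S)\ \ge\ c_0\Big(\frac{k-C+1}{k}\Big)^{\theta}\,\OPT.
\]

Throughout, $\epsilon$ is a sufficiently small absolute constant, and
\begin{gather*}
\ell=\ln(1/\epsilon),\qquad s=k-C,\qquad \gamma=\big(\tfrac{s+1}{k}\big)^{\theta},\\
\beta=\epsilon\gamma,\qquad \zeta=\beta/168.
\end{gather*}
If $\rho\ge1/(4\ell)$, greedy maximization of the submodular function $f^\rho$ has ratio $(1-1/\mathrm e)^{1/\rho}\ge\epsilon^3$ \cite[Theorem 3]{zhang}. From now on, $\rho<1/(4\ell)$.

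\head{Prices.} A community is \textit{released} if it gives up its reserved seed $b_c$. To measure the damage, we use the decreasing function $\psi(z)=(z^{-r}-1)/r$, with $\psi(z)=-\ln z$ for $r=0$. Set
\[
(\bar m_c,\mu)=\begin{cases}(m_c,\epsilon),& r\le1,\\ (\infty,\beta),& r>1.\end{cases}
\]
The \textit{price} of releasing $c$ with spread $z$ is
\[
\pi_c(z)=p_c\max\{\psi(z)-\psi(\bar m_c),\,0\}.
\]
For $r>1$ this is simply $p_cz^{-r}/r$.

Fix an optimal set $O$ of size $k$, and let $v_c=\sigma_c(O)$ and $\bar v=\max\{m,v\}$. For the analysis, scale all spreads by a common factor so that $F(v)=1$. This only multiplies all prices by a common factor. Let $B=\sum_c\pi_c(v_c)$.

Fix a maximal matching between $O$ and the communities, using the pairs $(e,c)$ with $\sigma_c(e)\ge\mu v_c$. Let $O_1$ and $O_2$ be the matched and unmatched seeds. The algorithm guesses $t=|O_2|$ and a number $A$ with
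\[
B+\ell\le A\le2(B+\ell),
\]
and it sets $\Pi=\zeta^{-r^+}A$. Lemmas 1--4 assume correct guesses.

\head{Relaxation.} Create one \textit{token} for each community, and $t$ \textit{free} tokens. Let $\mathcal P$ consist of all $x\ge0$, indexed by seeds $e$ and tokens $i$, such that
\[
\sum_ex_{e,i}\le1\ \text{ for all }i,\qquad\sum_{e}\sum_{c=1}^Cx_{e,c}\,\pi_c(\sigma_c(e))\le\Pi.
\]
Variables of infinite price are fixed to $0$. To form the random set $R(x)$, every token $i$ independently picks at most one seed, choosing $e$ with probability $x_{e,i}$. Let $\tilde\sigma_c(x)=\E[\sigma_c(R(x))]$.

\head{Lemma 1.} \textit{We have $B\le k$ and $\psi(F(\bar v))\le1-B$. Some integral point $y^*\in\mathcal P$ has $R(y^*)=O$.}

\head{Lemma 2.} \textit{In polynomial time and with high probability, we can find $x\in\mathcal P$ and numbers $0\le u_c\le\tilde\sigma_c(x)$ with $F(\max\{m,u\})\ge F(\bar v)/14$.}

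\head{Rounding.} Fix such $x$ and $u$, and draw $R_0=R(\beta x)$. Let $Q_0$ be the set of communities whose tokens pick a seed, and let $Z$ be the number of free tokens that do so. The price of $Q_0$ is the sum of $\pi_c(\sigma_c(e))$ over the picks $(e,c)$ with $c\in Q_0$.

Put $\tau_c=\beta u_c/12$ and $P=\{c:\tau_c>m_c\}$. For $c\in P$, let $G_c$ be the set obtained by running greedy on $\sigma_c$ until its value reaches $\tau_c$. We say that $c\in P$ \textit{fails} if $\sigma_c(R_0)<\tau_c$.

\head{Lemma 3.} \textit{With probability at least $3/4$, all of the following hold:}

\textit{(i) the price of $Q_0$ is at most $\Pi/16$;}

\textit{(ii) $Z\le10\beta t$;}

\textit{(iii) $|Q_0\cap P|+\sum_{c\ \mathrm{fails}}|G_c|\le|P|/2$.}

\vspace{1mm}

Given further seeds $R_1$ and further released communities $Q_1$, the output is
\begin{equation}\label{eq:output}
S=R_0\cup R_1\cup\bigcup_{c\ \mathrm{fails}}G_c\cup\{b_c:c\notin P\cup Q_0\cup Q_1\}.
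\end{equation}
If $Z\le s+|P|/2$, the choice $R_1=Q_1=\emptyset$ fits the budget. Otherwise we have to save seeds.

\head{Saving Seeds.} Let $X=\{c\notin Q_0:\pi_c(0)\le4A/t\}$, which is empty for $\rho\le0$. Let $J$ be the set of communities outside $Q_0\cup P\cup X$. For $c\in J$, define the target $w_c\in(0,\bar m_c)$ by $\pi_c(w_c)=4A/t$, and put $g_c=\sigma_c/w_c$. For $I\subseteq J$, the function
\[
h_{I,\lambda}(R)=\sum_{c\in I}\min\{g_c(R),2\lambda\}
\]
is monotone and submodular. The \textit{cheapest} communities are those with the smallest $\pi_c(\sigma_c(R_1))$. We use four procedures.

\textsc{Drop.} If $|X|\ge2Z$, let $R_1=\emptyset$ and let $Q_1$ consist of $2Z$ members of $X$.

\textsc{Swap.} Each community outside $Q_0$ independently becomes a \textit{payer} with probability $1/2$. Let $I$ be the set of non-payers in $J$. Choose pairs (seed, payer), at most one per payer and of total price at most $\Pi$, whose seeds maximize $h_{I,1/4}$ within a factor $1/2$. Scan the pairs into groups, closing a group as soon as its price exceeds $\Pi/16$. Let $R_1$ be the seeds of the group with the largest $h_{I,1/4}$. Let $Q_1$ consist of all but the last payer of this group, together with the $3Z$ cheapest members of $I$.

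\textsc{Share} (for $r\le1$). Obtain $R_1$ by $Z$ greedy steps on $h_{J,1/1000}$. Let $Q_1$ be the $3Z$ cheapest members of $J$.

\textsc{Prune} (for $r>1$). Start with $I=J$. In each round, put $\lambda=20\epsilon(|I|/k)^a$ and obtain $R_1$ by $\lceil|I|/8\rceil$ greedy steps on $h_{I,\lambda}$, starting from $\emptyset$. Let $Q_1=\{c\in I:g_c(R_1)\ge\lambda\}$. Stop if $|Q_1|\ge|I|/2$. Otherwise repeat with $I=Q_1$.

\head{Lemma 4.} \textit{With probability at least $1/20$, (i)--(iii) hold and, in addition, either $Z\le s+|P|/2$ or one of the procedures returns $(R_1,Q_1)$ with $Q_1\cap Q_0=\emptyset$,}
\[
|Q_1|\ge|R_1|+2Z,\qquad\sum_{c\in Q_1}\pi_c(\sigma_c(R_1))\le\frac{3\Pi}{16}.
\]

\begin{algorithm}[t]
\small
\caption{\textsc{Reserve-and-Release}}
\label{alg:main}
\begin{algorithmic}[1]
\STATE record $\{b_1,\ldots,b_C\}$
\FOR{every guess $(t,A)$}
\STATE compute $x,u$ by Lemma 2 and draw $R_0=R(\beta x)$
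\STATE record the set (\ref{eq:output}) with $R_1=Q_1=\emptyset$
\IF{$Z>s+|P|/2$}
\STATE run every applicable procedure and record its set (\ref{eq:output})
\ENDIF
\ENDFOR
\STATE output the best recorded set of size at most $k$
\end{algorithmic}
\end{algorithm}

\head{Time Complexity.} We count oracle calls and arithmetic operations, including powers and logarithms, at unit cost. There are at most $k+1$ values of $t$. Since $F(m)\le\OPT\le kF(m)$ and $B\le k$, it suffices to try $O((1+|r|)\log 2k)$ powers of two for $A$. \textsc{Swap} maximizes a monotone submodular function under one matroid and one knapsack constraint. For this problem, \cite{cvz} gives a randomized polynomial-time algorithm with any fixed ratio below $1-1/\mathrm e$. The other procedures are greedy, so Algorithm~\ref{alg:main} runs in polynomial time.

\head{Estimating the Spread.} Under IC and LT, averages over sampled live-edge graphs \cite{kempe} are monotone, submodular and easy to evaluate, so Theorem 1 applies to them. If $\rho\ne0$ is fixed and all $1/p_c$ and $\alpha_c/\alpha_{c'}$ are polynomially bounded, the guarantee transfers to the true spreads with $c_0$ halved. Indeed, polynomially many samples give inverse-polynomial additive error in $\sigma_c/\alpha_c$ on all sets, and $\OPT\ge\min_c\alpha_c$. Also, $\partial F/\partial x_c\le p_c^{-1/r}$ for $\rho<0$, and $F^\rho$ is subadditive for $\rho>0$. For $\rho=0$ we claim the guarantee only for the spreads supplied by the oracle.

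\subsection{Matching Hardness}
\head{Theorem 2.} \textit{Fix a rational $\rho<0$. Under the IC model, with disjoint communities and all edge probabilities equal to $1$, the following hold.}

\textit{(1) For every fixed $\delta\in(0,1/2]$ with $300\,\delta^\theta<1$, it is {\tt NP}-hard to approximate $\rho$-ADIM within $300\,\delta^\theta$ on instances with $C\le(1-\delta)k$.}

\textit{(2) On instances with $C=k$, it is {\tt NP}-hard to approximate $\rho$-ADIM within any positive constant.}

\textit{Statement (2), and statement (1) for $\rho\le-\varphi$, hold even for additive spreads, and also under the LT model.}

\vspace{1mm}

The proof uses the following gap problem. A set $\Omega$ is partitioned into $N$ \textit{blocks}, and a \textit{transversal} contains exactly one element of each block. There are $M$ \textit{tests}. Test $j$ has an explicit list of \textit{probes}, each covered by some elements of a single block. Let $\chi_j(S)$ be the fraction of its probes covered by $S$.

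\head{Lemma 5.} \textit{Fix an integer $q\ge2$, a number $\xi>0$ and a positive rational value of $M/N$. On instances with $\frac1M\sum_j\chi_j(e)=\frac1{qN}$ for all $e\in\Omega$, it is {\tt NP}-hard to distinguish the following cases.}

\textit{Yes: some transversal has $\chi_j=1$ for at least $M/q$ tests.}

\textit{No: every $S\subseteq\Omega$ satisfies}
\[
\frac1M\sum_j\max\Big\{\chi_j(S)-\frac{|S|}{qN},\,0\Big\}\le\xi.
\]

\subsection{Explanation of the Results}
The following informal calculation explains the shape of $\theta$. Suppose the optimum releases $\eta k$ communities and spends the freed seeds on one important community. An algorithm that frees $\lambda\eta k$ seeds pays about $\lambda^{-r}$ for that community in the sum $\sum_cp_c\sigma_c^{-r}$. It cannot tell which communities the optimum releases, so its support for them is diluted by a factor $\eta$.

If the supporting seeds merely replace other reserved seeds, the total cost is $\lambda^{-r}+\lambda\eta^{-r}$. The best $\lambda$ gives the ratio $\eta^{r/(1+r)}$. If the supporting seeds must be bought with the freed budget, the cost is $\lambda^{-r}+\lambda(\lambda\eta)^{-r}$. For $r\le1$ this gives the ratio $\eta^r$. For $r>1$ it pays to release a constant fraction of all communities, which gives $\eta^{1/r}$. This change of strategy is why $\theta$ falls after $r=1$.

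The worse of the two situations gives $\eta^a$, and they tie when $r^2=r+1$. Releasing nobody gives $\delta/\eta$. Equating $\eta^a$ with $\delta/\eta$ yields $\delta^\theta$.

\section{Conclusion}
We have determined, up to absolute constants, how the approximability of ADIM depends on the CES parameter and on a fixed fraction of spare budget. The constant $c_0$ from our analysis is extremely small, so the result is a classification and not yet a practical guarantee. Two further questions remain. At $C=k$ and $\rho<0$, Theorem 1 gives $\Omega(k^{-\theta})$, and we do not claim that this dependence on $k$ is optimal. For $-\varphi<\rho<0$, our tight instances use coverage functions, and additive spreads might allow a smaller exponent.

\begin{thebibliography}{99}
\bibitem{barman} S. Barman, A. Krishna, Y. Narahari, and S. Sadhukhan. Nash welfare guarantees for fair and efficient coverage. In \emph{WINE}, 2022.
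\bibitem{blm} S. Boucheron, G. Lugosi, and P. Massart. A sharp concentration inequality with applications. \emph{Random Struct. Algorithms}, 16(3), 2000.
\bibitem{calinescu} G. Calinescu, C. Chekuri, M. P\'al, and J. Vondr\'ak. Maximizing a monotone submodular function subject to a matroid constraint. \emph{SIAM J. Comput.}, 40(6), 2011.
\bibitem{cvz} C. Chekuri, J. Vondr\'ak, and R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. In \emph{FOCS}, 2010.
\bibitem{feige} U. Feige. A threshold of $\ln n$ for approximating set cover. \emph{J. ACM}, 45(4), 1998.
\bibitem{garg} J. Garg, P. Kulkarni, and A. Murhekar. On fair and efficient allocations of indivisible public goods. In \emph{FSTTCS}, 2021.
\bibitem{kempe} D. Kempe, J. Kleinberg, and \'E. Tardos. Maximizing the spread of influence through a social network. In \emph{KDD}, 2003.
\bibitem{krause} A. Krause, H. B. McMahan, C. Guestrin, and A. Gupta. Robust submodular observation selection. \emph{JMLR}, 9, 2008.
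\bibitem{livondrak} W. Li and J. Vondr\'ak. A constant-factor approximation algorithm for Nash social welfare with submodular valuations. In \emph{FOCS}, 2021.
\bibitem{moshkovitz} D. Moshkovitz. Parallel repetition from fortification. In \emph{FOCS}, 2014.
\bibitem{nemhauser} G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions---I. \emph{Math. Program.}, 14, 1978.
\bibitem{rahmattalabi} A. Rahmattalabi, S. Jabbari, H. Lakkaraju, P. Vayanos, M. Izenberg, R. Brown, E. Rice, and M. Tambe. Fair influence maximization: A welfare optimization approach. In \emph{AAAI}, 2021.
\bibitem{raz} R. Raz. A parallel repetition theorem. \emph{SIAM J. Comput.}, 27(3), 1998.
\bibitem{spaeh} F. Spaeh and A. Miyauchi. An asymptotically optimal approximation algorithm for multiobjective submodular maximization at scale. arXiv:2505.09525, 2025.
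\bibitem{tang} F. Tang, Q. Liu, H. Zhu, E. Chen, and F. Zhu. Diversified social influence maximization. In \emph{ASONAM}, 2014.
\bibitem{tsang} A. Tsang, B. Wilder, E. Rice, M. Tambe, and Y. Zick. Group-fairness in influence maximization. In \emph{IJCAI}, 2019.
\bibitem{udwani} R. Udwani. Multi-objective maximization of monotone submodular functions with cardinality constraint. In \emph{NeurIPS}, 2018.
\bibitem{zhang} Y. Zhang. Diversifying seeds and audience in social influence maximization. arXiv:1906.09357, 2019.
\end{thebibliography}

\appendix

We use the following elementary facts. First,
\begin{equation}\label{eq:psi}
\begin{split}
\psi(F(x))&=\textstyle\sum_cp_c\psi(x_c),\\
\psi(zz')&=\psi(z)+z^{-r}\psi(z').
\end{split}
\end{equation}
Second, $\psi(z)=\int_0^{\ln(1/z)}\mathrm e^{ry}\,dy$. Hence for $0<z\le1$, the value $\psi(z)$ is non-decreasing in $r$, and
\begin{equation}\label{eq:psibound}
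\psi(z)\le z^{-r^+}\ln(1/z),\qquad\psi(z)\le z^{-\max\{r,1\}}.
\end{equation}
Third, let $g$ be monotone and submodular with $g(\emptyset)=0$. If a random set $Y'\subseteq Y$ contains each element of $Y$ with probability at least $p$, then
\begin{equation}\label{eq:sample}
\E[g(Y')]\ge p\,g(Y).
\end{equation}
Indeed, after ordering $Y$, the value $g(Y')$ is at least the sum, over $e\in Y'$, of the marginal gain of $e$ over its predecessors in $Y$.

\subsection{Proof of Lemma 1}
\begin{proof}
If $r\le1$, then $B=\sum_cp_c(\psi(v_c)-\psi(\bar v_c))=-\psi(F(\bar v))$. Since $r\ge-1$, this is at most $F(\bar v)-1\le kF(m)\le k$. If $r>1$, then $B=1/r$ and $\psi(F(\bar v))\le0\le1-B$.

Give each seed of $O_1$ to the token of its matched community, and give the seeds of $O_2$ to the free tokens. By (\ref{eq:psi}),
\[
\pi_c(\mu v_c)\le\pi_c(v_c)+p_cv_c^{-r}\psi(\mu).
\]
Since $\sum_cp_cv_c^{-r}=1$, the total price is at most $B+\psi(\mu)$. We have $\psi(\mu)\le\zeta^{-r^+}\ell$, by the first bound in (\ref{eq:psibound}) if $r\le1$ and by the second if $r>1$. So the total price is at most $\Pi$.
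\end{proof}

\subsection{Proof of Lemma 2}
\begin{proof}
Put $d_{c,e}(x)=\E[\sigma_c(e|R(x))]$ and
\[
\Lambda_c^x(y)=\tilde\sigma_c(x)+\sum_{e,i}y_{e,i}\,d_{c,e}(x).
\]
Monotonicity and submodularity give $\Lambda^x(y^*)\ge v$. There are at most $2k$ tokens, so $\|y\|_1\le2k$ on $\mathcal P$ and $\sigma_c(R(x))\le2km_c$. By Hoeffding's inequality, polynomially many samples give an affine map $\hat\Lambda^x$ with non-negative coefficients such that $|\hat\Lambda_c^x-\Lambda_c^x|\le m_c$ on $\mathcal P$. In particular, $m+\hat\Lambda^x(y^*)\ge\bar v$.

Let $L=4k^2$ and $x^0=0$. For $j=0,\ldots,L-1$, find $y^j\in\mathcal P$ maximizing the concave function $F(m+\hat\Lambda^{x^j}(y))$ within a factor $1/2$. This takes polynomial time, because the function is at least $F(m)$ and is $O(F(m))$-Lipschitz in the $\ell_1$-norm up to a factor polynomial in $k$. We obtain
\begin{equation}\label{eq:step}
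F\big(2m+\Lambda^{x^j}(y^j)\big)\ge F(\bar v)/2.
\end{equation}
Set $x^{j+1}=x^j+y^j/L$. The final point $x=x^L$ lies in $\mathcal P$.

The derivative of $\tilde\sigma_c$ in $x_{e,i}$ is the expected marginal gain of $e$ over the picks of the other tokens, so it is at least $d_{c,e}$. By coupling, $d_{c,e}$ is $m_c$-Lipschitz in the $\ell_1$-norm. Since $\|y^j\|_1^2\le L$, integrating along the step gives
\[
\tilde\sigma(x^{j+1})-\tilde\sigma(x^j)\ge\tfrac1L\big(\Lambda^{x^j}(y^j)-\tilde\sigma(x^j)-m\big).
\]
Summing over $j$ and using $\tilde\sigma(x^j)\le\tilde\sigma(x)$ yields $\frac1L\sum_j\Lambda^{x^j}(y^j)\le2\tilde\sigma(x)+m$. By (\ref{eq:step}) and concavity,
\[
F(3m+2\tilde\sigma(x))\ge F(\bar v)/2.
\]
Finally, sampling gives $u\ge0$ with $\tilde\sigma(x)-m\le u\le\tilde\sigma(x)$. Then $3m+2\tilde\sigma(x)\le7\max\{m,u\}$.
\end{proof}

Put $\bar\tau=\max\{m,\tau\}$. Since $\bar\tau\ge\frac\beta{12}\max\{m,u\}$, Lemma 2 implies
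\begin{equation}\label{eq:base}
F(\bar\tau)\ge\zeta F(\bar v)\ge\zeta.
\end{equation}

\subsection{Proof of Lemma 3}
\begin{proof}
We use the following inequality from \cite{blm}. Let $Y\ge0$ be a function of independent variables, and let $Y_i$ not depend on the $i$-th variable. If $0\le Y-Y_i\le d$ for all $i$ and $\sum_i(Y-Y_i)\le Y$, then for $z\ge0$,
\[
\Pr[Y\le\E Y-z]\le\exp\big(-z^2/(2d\,\E Y)\big).
\]

Fix $c\in P$ and let $n=|G_c|$. As $\tau_c>m_c$, we have $n\ge2$. Let $G$ consist of the first $n-1$ greedy seeds. Since $\sigma_c(G)<\tau_c$, every marginal gain over $G$ is at most $d=\tau_c/(n-1)$.

Take $Y=\sigma_c(R_0\cup G)-\sigma_c(G)$, and obtain $Y_i$ by ignoring token $i$. The conditions above follow from submodularity. Moreover, $Y\le\sigma_c(R_0)$, and (\ref{eq:sample}) gives $\E Y\ge\beta u_c-\tau_c=11\tau_c$. Hence
\[
|G_c|\Pr[c\text{ fails}]\le n\exp\big(-\tfrac{100}{22}(n-1)\big)\le\tfrac1{40}.
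\]

The quantities in (i), (ii) and (iii) therefore have expectations at most $\beta\Pi$, $\beta t$ and $(\beta+1/40)|P|$. By Markov's inequality, the total failure probability is at most $16\beta+1/10+2\beta+1/20\le1/4$.
\end{proof}

\subsection{Proof of Lemma 4}
\begin{proof}
If $10\beta t<s+1$, then (ii) gives $Z\le s$ and we are done. So assume $s+1\le10\beta t$, and put $\eta=t/k\le1$. Then $\eta\ge((s+1)/k)^{1-\theta}$. As $a(1-\theta)=\theta$,
\begin{equation}\label{eq:eta}
\eta^a\ge\gamma.
\end{equation}

\head{Communities released by the optimum.} Exactly $t-s$ communities are unmatched. By maximality of the matching,
\begin{equation}\label{eq:small}
\sigma_c(e)<\mu v_c\quad\text{for all unmatched }c\text{ and all }e\in O_2.
\end{equation}
Since $B\le A$, at most $t/4$ communities have $\pi_c(v_c)>4A/t$. Removing them leaves at least $t/2$ unmatched communities. By subadditivity, there are $O^\circ\in\{O_1,O_2\}$ and a set $T$ of at least $t/4$ of these communities such that $\sigma_c(O^\circ)\ge v_c/2$ for all $c\in T$. Neither $O^\circ$ nor $T$ depends on $R_0$.

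Let $O'$ be $O^\circ$ without the seeds matched to members of $Q_0$. Consider
\[
\sum_{c\in T\setminus Q_0}\min\{\sigma_c(O')/v_c,\ 1/2\}.
\]
This sum is at most $|T|/2$. Communities enter $Q_0$ independently with probability at most $\beta$, and those in $T$ are unmatched. By (\ref{eq:sample}), the sum has mean at least $(1-\beta)^2|T|/2$. So it is at least $|T|/4\ge t/16$, except with probability $4\beta$.

Fix an outcome of the rounding for which this bound and (i)--(iii) hold. Suppose that $Z>s+|P|/2$, so that $1\le Z\le10\epsilon\gamma t$ and $|P|<2Z$. If $|X|\ge2Z$, then \textsc{Drop} succeeds, with price at most $8ZA/t\le80\epsilon\Pi$. Otherwise $|P\cup X|<4Z$, and the set $T'=T\cap J$ satisfies
\begin{equation}\label{eq:W}
W:=\sum_{c\in T'}\min\{\sigma_c(O')/v_c,\ 1/2\}\ge t/20.
\end{equation}
In particular $|T'|\ge t/10$. Also $w_c\le v_c$ for $c\in T'$, because $\pi_c(v_c)\le4A/t=\pi_c(w_c)$.

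\head{The price of missing a target.} Put $\omega_c=p_c\bar m_c^{-r}$, which is $0$ for $r>1$. For $c\in J$ and $0<z\le1$, (\ref{eq:psi}) gives
\begin{equation}\label{eq:price}
\pi_c(zw_c)=z^{-r}\,\frac{4A}t+\omega_c\psi(z).
\end{equation}
We have $\sum_{c\in J}\omega_c\le\zeta^{-r^+}\le\Pi/\ell$. For $0\le r\le1$ this follows from (\ref{eq:base}), since $\bar\tau_c=m_c$ on $J$. For $r<0$ it follows from $F(m)\le1$. Thus the numbers $\nu_c=48Z\omega_c/\Pi$ satisfy
\[
\sum_{c\in J}\nu_c\le48Z/\ell\le Z/400.
\]

For $0<\kappa\le1$, call $c\in J$ \textit{$\kappa$-good} if $g_c(R_1)\ge\max\{\kappa,\nu_c\}$. The communities that are not $\kappa$-good contribute at most
\begin{equation}\label{eq:bad}
k\kappa+Z/400
\end{equation}
to any $h_{I,\lambda}(R_1)$. By (\ref{eq:price}) and (\ref{eq:psibound}), a $\kappa$-good community has price at most $\kappa^{-r^+}4A/t+\Pi/(48Z)$. So any $3Z$ of them have total price at most
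\begin{equation}\label{eq:good}
12\,(Z/t)\,\kappa^{-r^+}A+\Pi/16.
\end{equation}

\underline{\textit{Case 1: $O^\circ=O_1$.}} We show that \textsc{Swap} succeeds with probability at least $1/14$. In (\ref{eq:W}), keep only the non-payers $c$, and only the seeds of $O'$ that are matched to payers. The resulting sum lies in $[0,W]$. By independence and (\ref{eq:sample}), its mean is at least $W/4$. So with probability at least $1/7$ it is at least $W/8\ge t/160$.

In that event the retained matched pairs are feasible for \textsc{Swap} by the proof of Lemma 1, and they have $h_{I,1/4}\ge t/160$ because $w_c\le v_c$. After a constant number of repetitions, the algorithm of \cite{cvz} finds half of this value with probability at least $1/2$. There are at most $16$ groups, so subadditivity gives $h_{I,1/4}(R_1)\ge t/5120$.

Take $\kappa=\eta/20000$. Then (\ref{eq:bad}) is at most $t/10^4$. Each community contributes at most $1/2$, so at least $t/10^4\ge3Z$ members of $I$ are $\kappa$-good. Hence $|Q_1|\ge|R_1|-1+3Z\ge|R_1|+2Z$.

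The released payers have total price at most $\Pi/16$. Since $a\ge r^+/(1+r^+)$, (\ref{eq:eta}) gives $\gamma\eta^{-r^+}\le\gamma^{-r^+}$. So the first term of (\ref{eq:good}) is at most
\[
120\epsilon\,(20000/\gamma)^{r^+}A\le120\epsilon\Pi\le\Pi/16.
\]
The total price is at most $3\Pi/16$.

\vspace{1mm}

\underline{\textit{Case 2: $O^\circ=O_2$.}} Let $I\subseteq J$ and $\mu\le\lambda\le1/4$. Call $c$ \textit{unserved} by $R$ if $g_c(R)<\lambda$.

\textit{Claim. If $n$ members of $T'\cap I$ are unserved by $R$, then some seed increases $h_{I,\lambda}(R)$ by at least $n/(4t)$.}

For such a member $c$ we have $\sigma_c(R)\le v_c/4$, and hence $\sum_{e\in O_2}\sigma_c(e|R)\ge v_c/4$. Adding $e\in O_2$ increases the term of $c$ by at least $\min\{\sigma_c(e|R)/w_c,\lambda\}$. By $w_c\le v_c$ and (\ref{eq:small}), this is at least $\sigma_c(e|R)/v_c$. Summing over $c$ and averaging over the $t$ seeds of $O_2$ proves the claim.

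\vspace{1mm}

\underline{\textit{Case 2a: $r\le1$.}} Consider \textsc{Share}, with $\lambda=1/1000$. If at least $t/20$ members of $T'$ are unserved at the end, then every step gained at least $1/80$. Otherwise at least $t/20$ members are served, and $h_{J,\lambda}(R_1)\ge\lambda t/20$. In both cases $h_{J,\lambda}(R_1)\ge Z/80$.

Take $\kappa=Z/(400k)$. By (\ref{eq:bad}), the number of $\kappa$-good communities is at least $(Z/80-Z/200)/(2\lambda)\ge3Z$. Thus $|Q_1|=3Z\ge|R_1|+2Z$. Here $a=r^+\le1$. By (ii) and (\ref{eq:eta}), the first term of (\ref{eq:good}) equals
\[
12\Big(\frac Zt\Big)^{1-a}\Big(\frac{400}\eta\Big)^{a}A\le120\epsilon\Big(\frac{40}\beta\Big)^{a}A\le\frac\Pi{16}.
\]
So \textsc{Share} succeeds.

\vspace{1mm}

\underline{\textit{Case 2b: $r>1$.}} Now $\mu=\beta$ and $\max\{1/2,1/r\}\le a\le1$. We show by induction that $|T'\cap I|\ge t/20$ in every round of \textsc{Prune}. This holds in round $0$. Suppose it holds up to round $j$, and let $n=|I|$ in that round. Then $t/20\le n\le2^{-j}k$. By (\ref{eq:eta}),
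\[
\beta\le\lambda\le20\epsilon\,2^{-j/2},
\]
so the claim applies. Since $h_{I,\lambda}\le2\lambda n$, all marginal gains after $\lceil n/8\rceil$ greedy steps are at most $16\lambda$. Thus at most $64\lambda t$ members of $T'\cap I$ are unserved. The total loss over all rounds so far is at most $1280\epsilon t\sum_{j\ge0}2^{-j/2}\le t/20$. As $|T'|\ge t/10$, the induction is complete.

So \textsc{Prune} stops with $n\ge t/20\ge8$, and $|Q_1|-|R_1|\ge n/4\ge2Z$. By (\ref{eq:price}), (\ref{eq:eta}) and $0\le ar-1\le r$, the total price is at most
\[
\begin{split}
n\lambda^{-r}\frac{4A}t&=4A\,(20\epsilon)^{-r}\eta^{-ar}(t/n)^{ar-1}\\
&\le4A\beta^{-r}=4\cdot168^{-r}\,\Pi\le\Pi/16.
\end{split}
\]

In every case the overall success probability is at least $(3/4-4\beta)/14\ge1/20$.
\end{proof}

\subsection{Proof of Theorem 1}
\begin{proof}
The case $\rho\ge1/(4\ell)$ was settled by greedy. Otherwise, consider the correct guesses and the event of Lemma 4. Take $R_1=Q_1=\emptyset$ if $Z\le s+|P|/2$, and the pair from Lemma 4 otherwise. Let $S$ be given by (\ref{eq:output}).

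\head{Size.} From $|R_0|\le|Q_0|+Z$ and (iii) we get
\[
|S|\le C+Z-|P|/2+|R_1|-|Q_1\setminus P|.
\]
In the first case this is at most $C+s=k$. In the second it is at most $C-Z+|P|/2\le C$.

\head{Utility.} Every community in $P$, and every community outside $Q_0\cup Q_1$, has $\sigma_c(S)\ge\bar\tau_c$. Any other community has $\bar\tau_c=m_c\le\bar m_c$, and therefore
\[
p_c\psi(\sigma_c(S))\le p_c\psi(\bar\tau_c)+\pi_c(\sigma_c(S)).
\]
By (i) and Lemma 4, these prices sum to at most $\Pi/4$.

If $0<\rho<1/(4\ell)$, then $\gamma=1$ and $\zeta\ge\epsilon^2$, so $\zeta^\rho\ge1/2$. Hence $\Pi/4\le\zeta^{-r}(B+\ell)$ for all $\rho$ under consideration. By (\ref{eq:psi}), (\ref{eq:base}) and Lemma 1,
\[
\begin{split}
\psi(f(S))&\le\psi(\zeta F(\bar v))+\zeta^{-r}(B+\ell)\\
&\le\psi(\zeta)+\zeta^{-r}(1+\ell).
\end{split}
\]
Since $r>-1/(4\ell)$, we have $\psi(\epsilon^3)\ge4\ell(1-\mathrm e^{-3/4})\ge1+\ell$. By (\ref{eq:psi}), $\psi(f(S))\le\psi(\zeta\epsilon^3)$, which means $f(S)\ge\zeta\epsilon^3\ge\epsilon^5\gamma$.

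Independent repetitions amplify the success probability. The theorem follows with $c_0=\epsilon^5$.
\end{proof}

\subsection{Proof of Lemma 5}
The remaining proofs do not use the notation of the algorithm.

\begin{proof}
A Label Cover instance is a biregular bipartite graph on $\mathcal A\cup\mathcal B$, with a map $\pi_{uv}:\Sigma\to\Sigma'$ on every edge. A labeling satisfies $uv$ if $\pi_{uv}$ sends the label of $u\in\mathcal A$ to the label of $v\in\mathcal B$. For every $\xi'>0$ there are constant-size alphabets for which it is \texttt{NP}-hard to distinguish whether all edges, or at most a fraction $\xi'$ of them, can be satisfied \cite{raz,feige}.

\head{Construction.} Let $L$ be a constant. A block is a tuple $\mathbf u\in\mathcal A^L$ together with a copy index. Its elements are the tuples $\mathbf x\in\Sigma^L$. A test is a vertex $v\in\mathcal B$, a function $H:\Sigma'\to[q]$ and a copy index. The numbers of copies are chosen to give the prescribed ratio $M/N$. They also let us assume that $M$ is a large multiple of $2q$.

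The probes of a test $(v,H)$ are the pairs of a block $\mathbf u$ and a position $i$ such that $u_i$ is adjacent to $v$. An element $\mathbf x$ of that block covers the probe if $H(\pi_{u_iv}(x_i))=1$.

By biregularity, a random probe of a random test lies in a uniformly random block, independently of $H$. This gives $\frac1M\sum_j\chi_j(e)=1/(qN)$. A labeling that satisfies all edges defines a transversal. It covers all probes of every test whose $H$ sends the label of $v$ to $1$, and there are $M/q$ such tests.

\head{Soundness.} Suppose no labeling satisfies more than a fraction $\xi'$ of the edges, and fix $S$. We may assume $|S|\le qN$, because $\chi_j\le1$. Call a block \textit{light} if it contains at most $D$ elements of $S$, where $D$ is a constant. On average over the tests, probes in the other blocks form a fraction at most $q/D$.

Let $d(\mathbf u)$ be the number of elements of $S$ in block $\mathbf u$ if it is light, and $0$ otherwise. For $y\in\Sigma'$ and a random probe $(\mathbf u,i)$ at $v$, let $n_v(y)$ be the expected number of these $d(\mathbf u)$ elements with $\pi_{u_iv}(x_i)=y$. Light blocks contribute at most
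\[
Y_{v,H}=\sum_{y:\,H(y)=1}n_v(y)
\]
to $\chi_{v,H}(S)$. Put $\bar n_v=\sum_yn_v(y)\le D$. Then $\E_HY_{v,H}=\bar n_v/q$ and $\E_v\bar n_v\le|S|/N$.

We first bound the variance over $v$. Let $d_i(u)=\E[d(\mathbf u)\,|\,u_i=u]$. The centered functions $d_i(u_i)-\E d$ are the projections of $d-\E d$ onto mutually orthogonal subspaces, so $\sum_i\Var(d_i)\le\Var(d)\le D^2$. The number $\bar n_v$ is the average of $d_i(u)$ over all $i$ and all neighbors $u$ of $v$. Jensen's inequality gives $\Var_v(\bar n_v)\le D^2/L$.

Next we bound the variance over $H$. Label each $v$ by a maximizer of $n_v$. To label $u$, choose a random position $i$ and a random block with $u_i=u$. If this block is light and meets $S$, use the $i$-th coordinate of a random element of $S$ in it. Otherwise use any label. In expectation, this labeling satisfies a fraction at least $\E_v[\max_yn_v(y)]/D$ of the edges. Hence $\E_v[\max_yn_v(y)]\le D\xi'$, and
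\[
\E_v\Var_H(Y_{v,H})\le\E_v\sum_yn_v(y)^2\le D^2\xi'.
\]

By the Cauchy--Schwarz inequality, the average in the No case is at most $q/D+D/\sqrt L+D\sqrt{\xi'}$. Choosing $D$ first, and then $L$ and $\xi'$, makes this at most $\xi$.
\end{proof}

\subsection{Proof of Theorem 2}
\begin{proof}
Let $q=\lceil\delta^{-1/(1+a)}\rceil$, $\xi=\delta^2/q$ and $r_1=\min\{r,1\}$. Fix an integer $U$ with $U^r\ge2q$. Take an instance from Lemma 5 and put $t=M/q$.

The candidate seeds are the elements of $\Omega$, one \textit{private} seed for each test, and $t/2$ \textit{bulk} seeds. The spread $\sigma_0(S)$ of community $0$ is the fraction of bulk seeds in $S$. We use two constructions.

\head{Construction I.} Take $N=t/2$. Each test $j$ is a community. Its spread is $\chi_j(S\cap\Omega)$, plus $U$ if its private seed is in $S$. Thus $C=M+1$.

\head{Construction II.} Take $N=M$. Each test $j$ is a community. Its spread is $\sum_{e\in S\cap\Omega}\chi_j(e)$, plus $U$ if its private seed is in $S$. Each block is also a community, whose spread is $U$ times the number of its elements in $S$. Thus $C=2M+1$, and all spreads are additive.

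\head{The network.} Each spread is a rational multiple of a coverage function with polynomially many points, all coverable. Let $V_c$ consist of one new node for each point of the $c$-th function, and let $\alpha_c$ be the multiple. Add an edge of probability $1$ from each candidate to each point it covers. A seed placed on a point can be moved to an in-neighbor without loss, so we only consider sets of candidates. In Construction II each point can be given exactly one in-neighbor, and then IC and LT coincide.

Give community $0$ weight proportional to $1$, and every other community weight proportional to $r_1/t$. Then $f$ is proportional to $\Phi^{-1/r}$, where
\[
\Phi(S)=\sigma_0(S)^{-r}+\frac{r_1}t\sum_{c\ne0}\sigma_c(S)^{-r}.
\]
Let $k=\lceil C/(1-\delta)\rceil$ for statement (1), and $k=C$ for statement (2). For large $M$, both satisfy $k-C+1\le5\delta M$.

\head{Yes case.} Take the transversal from Lemma 5 and $t$ tests that it covers fully. Select the transversal, all bulk seeds, and the private seeds of the other $M-t$ tests. This uses at most $C$ seeds, and
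\[
\Phi\le1+r_1+2qr_1U^{-r}\le1+2r_1.
\]
Hence $\Phi^{-1/r}\ge\mathrm e^{-2}$.

\head{No case.} Let $S$ be feasible with $f(S)>0$. Call a test \textit{open} if its private seed is not in $S$, and let $n$ be the number of open tests. In Construction I, let $x$ be the number of non-private seeds in $S$. In Construction II, $S$ must contain a transversal $S_0$, and we let $x$ be the number of non-private seeds in $S\setminus S_0$. In both cases $|S|=C-1-n+x$, so $x\le n+5\delta M$.

Put $\lambda=2x/t$. Then $\sigma_0(S)\le\lambda$, and so $\Phi^{-1/r}\le\lambda$. If $x\le10\delta M$, this gives $\Phi^{-1/r}\le20\delta q$. Assume from now on that $x>10\delta M$. Then $\lambda>20\delta q$ and
\[
n\ge\frac x2=\frac{\lambda t}4,\qquad\lambda\le4q,\qquad\frac{\xi M}n\le\frac\delta{5q}\le\frac{\min\{\lambda,1\}}q.
\]

In Construction I, the average spread of an open test is at most $x/(qN)+\xi M/n\le2\lambda/q$. By convexity of $z^{-r}$,
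\[
\Phi\ge\lambda^{-r}+\frac{r_1\lambda}4\Big(\frac q{2\lambda}\Big)^r.
\]
For $r\le1$ this is at least $\lambda^{-r}(1+r\lambda q^r/8)$, and Bernoulli's inequality gives $\Phi^{1/r}\ge q^r/8$. For $r\ge1$, the bound $\lambda\le4q$ shows that the second term is at least $q\,8^{-r}$. In both cases,
\begin{equation}\label{eq:hardI}
\Phi^{-1/r}\le8\,q^{-\min\{r,1/r\}}.
\end{equation}

In Construction II, distinct blocks cover distinct probes, so $\sum_{e\in S_0}\chi_j(e)=\chi_j(S_0)$. Hence $S_0$ gives the open tests an average spread of at most $1/q+\xi M/n\le2/q$. Every other element contributes $1/q$ in total over all tests, and there are at most $x\le2n$ of them. So the average spread of an open test is at most $4/q$, and
\[
\Phi\ge\lambda^{-r}+\frac{r_1\lambda}4\Big(\frac q4\Big)^r.
\]
Use the first term if $\lambda\le q^{-r/(1+r)}$, and the second otherwise. This gives
\begin{equation}\label{eq:hardII}
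\Phi^{-1/r}\le4\,(4/r_1)^{1/r}\,q^{-r/(1+r)}.
\end{equation}

\head{The gap.} For statement (1), use Construction I if $r<\varphi$ and Construction II if $r\ge\varphi$. By (\ref{eq:hardI}) and (\ref{eq:hardII}), every feasible set in the No case has
\[
\Phi^{-1/r}\le\max\{20\delta q,\ 16q^{-a}\}\le40\,\delta^\theta.
\]
Since $40\mathrm e^2<300$, statement (1) follows.

For statement (2), use Construction II for every $r>0$. As $\delta\to0$, both $20\delta q$ and the bound (\ref{eq:hardII}) tend to $0$, while the value in the Yes case stays at least $\mathrm e^{-2}$.
\end{proof}

\end{document}
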